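\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Stability Thresholds for the\\ Constant-Braking Control Barrier Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the constant-braking control barrier function of Breeden and Panagou lets a system come to rest on the boundary of the safe set while the nominal controller pushes outward. For any locally Lipschitz class-$\mathcal K$ function and a nearly constant outward command, we prove that the rest state of the constraint dynamics is locally asymptotically stable at relative degrees $r=2,3$ and unstable at every $r\ge4$. For a linear class-$\mathcal K$ function and a constant outward command, all trajectories of these dynamics are bounded exactly when $r=2$, or when $r=3$ and the command is at least as strong as the braking. In every other case, trajectories that start at rest far enough from the boundary make excursions of order $t^r$. Finally, for linear class-$\mathcal K$ functions, one additional affine constraint restores convergence from any prescribed bounded part of the invariant set, at every relative degree and without loss of feasibility.
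\end{abstract}

\section{Introduction}

A Control Barrier Function (CBF) turns a safety requirement into an inequality on the input, which is usually enforced by a quadratic program (QP) \cite{ames}. For a constraint of relative degree $r\ge2$ with bounded inputs, Breeden and Panagou \cite[Sec.~III-B]{bp} take as the CBF the largest value that the constraint function would reach under constant braking. Their construction extends the maximal invariant sets for integrator chains of \cite{doeser}, and was made robust for $r=2$ in \cite{bp2}. The QP is feasible for every class-$\mathcal K$ function, so safety requires no tuning.

In the case study of \cite{bp}, the target lies outside the safe set, so the nominal controller keeps pushing against the barrier. For a fixed target of this kind, one would like the system to stop at the boundary. That study has $r=2$, but the construction is offered for all $r$, and the quadrotor application of \cite{doeser} has $r=4$. We ask for which $r$ the system does stop.

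Several works study the dynamics created by CBF controllers. These controllers can introduce boundary equilibria \cite{reis}, limit cycles and unbounded trajectories \cite{mestres1}, and divergent internal states when a minimum phase condition fails \cite{choi}. For linear plants with affine constraints, \cite{mestres2} gives spectral conditions for stability and for divergence, and \cite{kiss} classifies the planar case. These analyses do not include input bounds, and they do not cover the present controller, which is discontinuous at the rest state. The instability found below also does not come from zeros of the plant. It occurs for a chain of integrators, where the active mode of an exponential CBF \cite{nguyen} has only the stable poles chosen by the designer. Its closest classical analogue is Anosov's theorem that relay feedback is unstable at relative degree three or more \cite{anosov,johansson}, which concerns a linear switching surface.

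This paper makes three contributions. First, for locally Lipschitz class-$\mathcal K$ functions and nearly constant outward commands, the rest state of the constraint dynamics is stable if and only if $r\le3$ (Theorems~\ref{thm:unstable} and~\ref{thm:stable}). The instability carries over to nonlinear multi-input plants with continuous nominal controllers that push outward. Second, for linear class-$\mathcal K$ functions and constant outward commands, we determine exactly when all trajectories are bounded, including the critical case (Theorem~\ref{thm:bounded}). At $r=3$, it is a \emph{weak} push that causes divergence. Third, for linear class-$\mathcal K$ functions, we restore stability at every $r$ while keeping the invariant set of \cite{bp} (Theorem~\ref{thm:repair}).

The main tool is an inequality for a single push-and-brake cycle (Lemma~\ref{lem:rebound}). We transfer it to the QP controller by rescaling, in the spirit of homogeneous approximation at zero and at infinity \cite{andrieu}.

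\section{Preliminaries}

\subsection{Notation}

We write $\alpha\in\mathcal K$ if $\alpha:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\alpha(0)=0$. Let $t_+=\max\{t,0\}$. For $\xi=(\xi_0,\dots,\xi_{r-1})\in\reals^r$, define
\[
\|\xi\|=\max_{0\le i<r}|\xi_i|^{1/(r-i)},\qquad N(\xi)=\max_{1\le i<r}|\xi_i|^{1/(r-i)}.
\]
The letter $C$ denotes positive constants that do not depend on the trajectory and may change from line to line.

\subsection{Model and Problem Formulation}

Let $\dot x=f(x)+g(x)u$, with $u$ in a compact convex set $U$. The safe set is $\{h\le0\}$, where $f,g,h$ are smooth and $h$ has relative degree $r\ge2$. As in \cite{bp}, suppose that at every state some $u\in U$ gives $h^{(r)}=-a_{max}<0$. We divide $h$ by $a_{max}$, so that $a_{max}=1$. Set $\xi=(h,\dot h,\dots,h^{(r-1)})$ and $w=h^{(r)}$, which is affine in $u$. The barrier, called $H'$ in \cite{bp}, is
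\begin{equation}
H(\xi)=\max_{\tau\ge0}\psi(\tau;\xi),\qquad
\psi(\tau;\xi)=\sum_{i=0}^{r-1}\frac{\xi_i\tau^i}{i!}-\frac{\tau^r}{r!},
\end{equation}
and its invariant set is $S_H=\{H\le0\}$. The function $H$ is convex, hence locally Lipschitz. Let $T(\xi)$ be the largest maximizer. It does not depend on $\xi_0$ and satisfies $T\le CN$. It is upper semicontinuous, and it is continuous wherever the maximizer is unique.

For fixed $\tau$,
\begin{equation}\label{eq:dpsi}
\frac{d}{dt}\psi(\tau;\xi(t))=\partial_\tau\psi(\tau;\xi)+(w+1)\frac{\tau^{r-1}}{(r-1)!}.
\end{equation}
The first term vanishes at a positive maximizer. If $\tau=0$ is a maximizer, the right side equals $\xi_1\le0$. Hence the CBF condition $\dot H\le\alpha(-H)$, imposed at every maximizer as in \cite{bp}, reads
\begin{equation}\label{eq:W}
w\le W(\xi)\triangleq-1+\frac{(r-1)!\,\alpha(-H(\xi))}{T(\xi)^{r-1}},
\end{equation}
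where $W=\infty$ if $T=0$. Outside $S_H$ we put $W=-1$.

Consider any strictly convex QP over $U$ with the constraint \eqref{eq:W}, possibly with a relaxed Lyapunov constraint as in \cite{bp}. Let $b$, the \emph{command}, be the value of $w$ that the QP would choose without \eqref{eq:W}. If $b\le W$, adding \eqref{eq:W} changes nothing. Otherwise \eqref{eq:W} is active, by convexity. Thus, whatever the plant, the \emph{constraint dynamics} are
\begin{equation}\label{eq:loop}
\dot\xi_i=\xi_{i+1}\quad(i<r-1),\qquad \dot\xi_{r-1}=w=\min\{b(t),W(\xi)\}.
\end{equation}

We treat $b\ge-1$ as a bounded measurable signal. Since $W$ is discontinuous, a \emph{solution} means a Krasovskii solution starting in $S_H$. That is, $w(t)$ lies almost everywhere between the lower and upper semicontinuous envelopes of $\min\{b(t),W(\cdot)\}$ at $\xi(t)$. Solutions exist on $[0,\infty)$ \cite[\S7]{filippov}, and they include all Carath\'eodory and Filippov solutions. We do not assume uniqueness. If $b>0$, then $\xi\equiv0$ is a solution, which represents rest on the boundary.

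\begin{problem}
Suppose that $b$ is equal or close to a constant $b_0>0$. Determine when the origin of \eqref{eq:loop} is stable relative to $S_H$, and when all solutions are bounded.
\end{problem}

We use two identities throughout. First, \eqref{eq:dpsi} gives, for $t\le t'\le\sigma$,
\begin{equation}\label{eq:pred}
\psi(\sigma-t';\xi(t'))=\psi(\sigma-t;\xi(t))+\int_t^{t'}(w(\theta)+1)\frac{(\sigma-\theta)^{r-1}}{(r-1)!}\,d\theta .
\end{equation}
The integral is nondecreasing in $\sigma$ when $w\ge-1$. So the predicted peak time $t+T(\xi(t))$ is nondecreasing along every path with $w\ge-1$.

Second, \emph{rescaling by $\ell>0$} replaces $h(t)$ by $\ell^{-r}h(\ell t)$. It divides $\|\xi\|$, $N$ and $T$ by $\ell$. It maps solutions to solutions, with command $b(\ell t)$ and class-$\mathcal K$ function
\begin{equation}
\alpha_\ell(v)=\ell^{1-r}\alpha(\ell^rv).
\end{equation}

\begin{lemma}\label{lem:sol}
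Every solution stays in $S_H$. For almost every $t$, it satisfies $\dot H\le\alpha(-H)$, and either $\xi=0$ or $w=\min\{b,W(\xi)\}$. Moreover, almost everywhere, $\dot H=(w+1)T^{r-1}/(r-1)!$ if $T>0$, and $\dot H=\xi_1\le0$ if $T=0$.
\end{lemma}

\begin{proof}
Take a time at which $\xi$ and $H(\xi)$ are differentiable. For each maximizer $\tau$, the function $H(\xi(\cdot))-\psi(\tau;\xi(\cdot))$ has a minimum at that time. So $\dot H$ equals \eqref{eq:dpsi} for every maximizer, which proves the last claim. Where $H>0$ we have $w=-1$ and hence $\dot H\le0$, so $S_H$ is invariant.

Suppose $H<0$. If the maximizer is unique, the feedback is continuous at $\xi$. If there are two maximizers, equating the two expressions for $\dot H$ gives $w=-1$. Since $W$ is bounded away from $-1$ near $\xi$, this forces $b=-1$. In both cases $w=\min\{b,W\}$.

At almost every time with $H=0$ we have $\dot H=0$. If $T>0$, this gives $w=-1=W$. If $T=0$, then $h=0$, and at almost every such time the derivatives of $h$ vanish too, so $\xi=0$. The inequality $\dot H\le\alpha(-H)$ follows in all cases.
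\end{proof}

\section{Methodologies}

\subsection{Rebounds}

In this subsection $r\ge3$, and $b_0>0$ is fixed.

\begin{definition}
A \emph{peak} is a point of
\[
P=\{\xi\ne0:\ \xi_1=0,\ \xi_i\le0\text{ for all }i\}\subset S_H .
\]
The \emph{pushed path} from $\xi\in P$ is the path with $w\equiv b_0$. A \emph{rebound} from $\xi$ follows the pushed path up to some time $s$ at which $T>0$, and then uses $w=-1$ up to the predicted peak time $\sigma=s+T$. Its final state is denoted $\xi^+$.
\end{definition}

The rest states $(-d,0,\dots,0)$ with $d>0$ count as peaks. Since $T=0$ on $P$, every rebound has $s>0$. The next lemma shows that for $r\ge4$ each rebound amplifies the motion, whatever its switching time.

\begin{lemma}\label{lem:rebound}
Let $s_0=1-(b_0/(1+b_0))^{1/(r-1)}$ and $\rho=\binom{r-2}{2}+\frac{r-2}{2}s_0^{r-2}$, so that $\rho>1$ for $r\ge4$. Every rebound has the following properties.
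\begin{enumerate}
\item[(a)] $\xi_1^+=0$, and $\xi_i^+<0$ for $2\le i<r$.
\item[(b)] $|\xi_2^+|\ge\rho|\xi_2|$ and $N(\xi)^{r-2}\le C|\xi_2^+|$.
\item[(c)] If $r=3$ and $\xi_0=\xi_0^+=0$, then $\xi_2^+=\lambda\xi_2$, where
\begin{equation}\label{eq:lambda}
\lambda=\frac{1-\tau}{\tau},\qquad \tau^2(3-2\tau)=\frac{b_0}{1+b_0},\qquad 0<\tau<1 .
\end{equation}
In particular, $\lambda-1$ has the sign of $1-b_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and let the braking continue forever. Then
\begin{equation}\label{eq:spline}
h(t)=\xi_0+\sum_{i=2}^{r-1}\frac{\xi_it^i}{i!}+\frac{b_0t^r-(1+b_0)(t-s)_+^r}{r!}.
\end{equation}
Since $t=1$ maximizes $h$ on $[s,\infty)$, we have $\dot h(1)=0$ and $h(1)\ge h(s)$.

(a) Call a function on $(0,\infty)$ a \emph{bump ending at $p'$} if it is positive on a nonempty bounded interval $(p,p')$ and negative off $[p,p']$. The function $h^{(r)}$ is a bump. Suppose that $h^{(i+1)}$ is a bump on $(p,p')$, with $i\ge1$. Then $h^{(i)}$ starts at a nonpositive value, decreases on $[0,p]$, increases on $[p,p']$, and then decreases to $-\infty$. If $h^{(i)}(p')\le0$, repeated integration shows that $h$ is strictly decreasing, which contradicts $h(1)\ge h(s)$. So $h^{(i)}$ is a bump that ends strictly after $p'$.

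By induction $\dot h$ is a bump. It ends at $t=1$, because $h$ has a local maximum there. All higher derivatives end earlier, so they are negative at $t=1$.

(b) The equation $\dot h(1)=0$ reads
\[
b_0=(1+b_0)(1-s)^{r-1}+\sum_{i=2}^{r-1}\frac{(r-1)!}{(i-1)!}|\xi_i| .
\]
Hence $s\ge s_0$, and $|\xi_i|\le b_0$ for $i\ge1$. To eliminate the input from \eqref{eq:spline}, define the linear functional
\[
\Lambda\chi=\ddot\chi(1)+\beta\dot\chi(1)+\mu\,(\chi(1)-\chi(s)),\qquad
\mu=\frac{r(r-1)}{(1-s)(1-s^{r-1})},\quad \beta=1-r-\frac{\mu(1-s^r)}{r}.
\]
Substitution gives $\Lambda1=\Lambda t^r=\Lambda(t-s)_+^r=0$. For $2\le i<r$, it gives
\[
\Lambda t^i=-i(r-i)+(r-1)\frac{(r-i)-rs^i+is^r}{(1-s)(1-s^{r-1})}.
\]
The numerator equals $(1-s)^2\sum_{k=0}^{r-2}n_ks^k$, where $n_k=\min\{(r-i)(k+1),\,i(r-1-k)\}$ and $\sum_kn_k=ri(r-i)/2$. With $\Delta_k=n_k-(r-i)$, we obtain
\begin{equation}\label{eq:Lti}
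\Lambda t^i=(r-i)(r-1-i)+(r-1)\frac{\sum_{k=0}^{r-2}\Delta_ks^k}{\sum_{k=0}^{r-2}s^k}.
\end{equation}

The sequence $\Delta_k$ is concave and $\Delta_0=0$. So there is $j\le r-2$ with $\Delta_k\ge0$ for $k\le j$ and $\Delta_k<0$ for $k>j$. Therefore
\[
\sum_k\Delta_ks^k\ge s^j\sum_k\Delta_k=s^j(r-i)\Big(\frac{ri}{2}-r+1\Big)\ge(r-i)s^{r-2}.
\]
The denominator in \eqref{eq:Lti} is at most $r-1$. Also $\Lambda h\ge\xi_2^+$, because $\mu>0$. Applying $\Lambda$ to \eqref{eq:spline} thus yields
\begin{equation}\label{eq:key}
|\xi_2^+|\ge\sum_{i=2}^{r-1}\frac{|\xi_i|}{i!}\Lambda t^i\ge\sum_{i=2}^{r-1}(r-i)\big(r-1-i+s_0^{r-2}\big)\frac{|\xi_i|}{i!}.
\end{equation}
The term $i=2$ proves the first claim. Since $|\xi_i|\le b_0$, we have $|\xi_i|^{(r-2)/(r-i)}\le C|\xi_i|$ for $i\ge2$, which proves the second. Both claims are invariant under rescaling.

(c) Put $B=1+b_0$ and $\tau=1-s$. The equations $h(1)=\dot h(1)=0$ read $3|\xi_2|=b_0-B\tau^3$ and $2|\xi_2|=b_0-B\tau^2$. They give $|\xi_2|=B\tau^2s$ and $b_0=B\tau^2(3-2\tau)$. Hence $|\xi_2^+|=|\xi_2|-b_0+B\tau=B\tau s^2$. Finally, $\tau^2(3-2\tau)$ increases on $[0,1]$ and equals $1/2$ at $\tau=1/2$.
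\end{proof}

Two particular rebounds describe the QP controller at small and at large amplitude. To define them, let $q(t)$ be the value of $h$ on the pushed path from $\xi\in P$. If $N(\xi)>0$, then $\dot q(t)/t^{r-1}$ has a positive derivative and a unique zero $t_*\in(0,CN(\xi)]$. Along any path from $\xi$ with $w\le b_0$,
\begin{equation}\label{eq:star}
T(\xi(t))>0\quad\Longrightarrow\quad t+T(\xi(t))\ge t_* .
\end{equation}
Indeed, if this path brakes from time $t$ on, it has $\dot h\le\dot q$ throughout, and $\dot h=0$ at time $t+T$.

\emph{The early rebound} is defined when $N(\xi)>0$. It switches at the infimum $s_E$ of the times at which $T>0$ on the pushed path. Since $\dot q(t_*)=0<\ddot q(t_*)$, we have $H>h$ near $t_*$, and so $s_E<t_*$. By \eqref{eq:star} and upper semicontinuity, $T>0$ at $s_E$, as a rebound requires. On $[0,s_E]$ we have $H=q$. Thus $\xi_0^+=q(s_E)$, and
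\begin{equation}\label{eq:drop}
0<\xi_0-\xi_0^+\le CN(\xi)^r .
\end{equation}

\emph{The late rebound} is defined on all of $P$. It switches at the first positive time $s_L$ at which $H=0$ on the pushed path. This time exists because $H<0$ at small positive times and $H\ge q\to\infty$. If $T$ vanished at $s_L$, we would have $q(s_L)=0$ and $\dot q(s_L)\le0$. This is impossible, since $\dot q(t)\le0$ with $t>0$ implies $q(t)<q(0)$. The late rebound ends with $\xi_0^+=0$.

By Lemma~\ref{lem:rebound}(a), both rebounds end at peaks with $N>0$, so they can be iterated.

\begin{lemma}\label{lem:limit}
Let $\xi^n$ be solutions with data $\alpha_n\in\mathcal K$ and $b_n$, where $b_n\to b_0$ uniformly, $\xi^n(0)\in P$, and $\xi^n(0)\to\xi\in P$. Suppose that either
\begin{enumerate}
\item[(E)] $\alpha_n\to0$ pointwise and $N(\xi)>0$, or
\item[(L)] $\alpha_n\to\infty$ pointwise on $(0,\infty)$.
\end{enumerate}
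Let $s,\sigma,\xi^+$ belong to the early rebound from $\xi$ in case (E), and to the late rebound in case (L). Then there are times $\sigma_n\to\sigma$ such that $\xi^n(\sigma_n)\to\xi^+$ and $\xi^n(\sigma_n)\in P$ for large $n$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to a path $\bar\xi$ with input $\bar w\ge-1$. We show that $\bar\xi$ is the stated rebound on $[0,\sigma]$.

First, if $N(\xi)>0$, then $\bar w=b_0$ on $[0,s_E]$, whatever the $\alpha_n$ are. To see this, let $s_n$ be the infimum of the times with $T(\xi^n)>0$. On $[0,s_n)$ the function $\xi_0^n$ is nonincreasing. It cannot vanish on an initial interval, since $\xi^n(0)\ne0$. So $\xi^n\ne0$ there, and Lemma~\ref{lem:sol} gives $w=b_n$. Suppose that $s_n\to s'<s_E$ along a subsequence. Then $\bar\xi$ is the pushed path on $[0,s']$. Applying \eqref{eq:star} to $\xi^n$, with $\sup b_n$ in place of $b_0$, gives times $t_n\to s'$ with $T(\xi^n(t_n))\ge t_*-s'-o(1)$. Hence $T(\bar\xi(s'))>0$, contrary to the definition of $s_E$.

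Next, in case (L), $W(\xi^n)\to\infty$ uniformly on every compact interval on which $H(\bar\xi)<0$. So $\bar w=b_0$ up to time $s_L$.

In both cases $H(\bar\xi(\sigma))\le H(\bar\xi(s))$. In case (E), this follows from $\dot H\le\alpha_n(-H)\to0$. In case (L), it follows from $H\le0=H(\bar\xi(s))$. On the other hand, \eqref{eq:pred} gives
\[
H(\bar\xi(\sigma))\ge\bar\xi_0(\sigma)=H(\bar\xi(s))+\int_s^\sigma(\bar w+1)\frac{(\sigma-\theta)^{r-1}}{(r-1)!}\,d\theta .
\]
Thus $\bar w=-1$ on $[s,\sigma]$, and $\xi^n(\sigma)\to\xi^+$ along the whole sequence.

Since $\xi_1^+=0>\xi_2^+$ and the inputs are bounded, $\xi_1^n$ has a zero $\sigma_n\to\sigma$. At that time $\xi_0^n\le0$ by safety, and the components of index at least two are negative for large $n$ by Lemma~\ref{lem:rebound}(a).
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $Q\subset P$ be compact and let $O\subset\reals^r$ be open.
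\begin{enumerate}
\item[(E)] Let $\alpha$ be locally Lipschitz and $N>0$ on $Q$. Suppose that from each point of $Q$, finitely many early rebounds lead into $O$. Then there are $\eta,t_0>0$ such that, for all sufficiently small $\ell$, every solution from $Q$ with data $\alpha_\ell$ and $|b-b_0|\le\eta$ visits $P\cap O$ by time $t_0$.
\item[(L)] If $\alpha$ is linear, the same holds with late rebounds and all sufficiently large $\ell$, without the condition $N>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\eta=1/n$, $t_0=n$, and $\ell_n\to0$ (respectively $\ell_n\to\infty$), whose initial states converge in $Q$. Then $\alpha_{\ell_n}\to0$ (respectively $\alpha_{\ell_n}\to\infty$). Applying Lemma~\ref{lem:limit} finitely many times shows that, for large $n$, they visit $P\cap O$ at bounded times. This is a contradiction.
\end{proof}

\subsection{Relative Degree Four and Higher}

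We can now prove the first main result.

\begin{theorem}\label{thm:unstable}
Let $r\ge4$ and $b_0>0$, and let $\alpha\in\mathcal K$ be locally Lipschitz. There are $\eta,\ell_0>0$ such that, if $|b-b_0|\le\eta$, every solution from a peak with $|\xi_0|\le N(\xi)^r$ reaches $\{N\ge\ell_0\}$. In particular, the origin is unstable.
\end{theorem}

\begin{proof}
Iterate early rebounds from a peak $\xi$ with $N(\xi)>0$. Call the successive peaks $\xi^{[k]}$, and set $A_k=|\xi_2^{[k]}|$. Lemma~\ref{lem:rebound} gives $A_1>0$ and $A_{k+1}\ge\rho A_k$ with $\rho>1$. By \eqref{eq:drop} and Lemma~\ref{lem:rebound}(b), the $k$th rebound lowers $\xi_0$ by at most $CA_k^{r/(r-2)}$. Summing a geometric series gives
\[
|\xi_0^{[k]}|\le|\xi_0|+C_1A_k^{r/(r-2)}\le|\xi_0|+C_1N(\xi^{[k]})^r,
\]
where $C_1$ depends only on $r$ and $b_0$. Put $M=C_1+1$. Since $N(\xi^{[k]})\to\infty$, Lemma~\ref{lem:transfer}(E) applies to
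\[
Q=\{\xi\in P:N=1,\ |\xi_0|\le M\},\qquad O=\{N>2,\ |\xi_0|<MN^r\}.
\]
Undoing the rescaling, we find $\ell_0>0$ with the following property. From any peak with $|\xi_0|\le MN^r$ and $N\le\ell_0$, every solution reaches another peak with $|\xi_0|\le MN^r$ at which $N$ has at least doubled. Repeating this step proves the first claim. The peaks $(0,0,-\varepsilon,0,\dots,0)$, with $\varepsilon\downarrow0$, prove the second.
\end{proof}

\begin{corollary}\label{cor:plant}
Let $r\ge4$, and let $\alpha\in\mathcal K$ be locally Lipschitz. Suppose that $\xi(x_e)=0$, that $L_gL_f^{r-1}h(x_e)\ne0$, and that the command is a continuous function $b(x)$ with $b(x_e)>0$. Then $x_e$ is not a stable equilibrium of the closed-loop plant, even relative to $\{H\le0\}$.
\end{corollary}

\begin{proof}
The relative degree condition makes $x\mapsto\xi(x)$ a submersion at $x_e$. So there are states arbitrarily close to $x_e$ with $\xi=(0,0,-\varepsilon,0,\dots,0)$. By Theorem~\ref{thm:unstable}, no trajectory from such a state stays in a neighborhood of $x_e$ on which $|b(x)-b(x_e)|\le\eta$ and $N<\ell_0$.
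\end{proof}

\begin{remark}
For $r=4,5$ the instability can go unnoticed, because an open set of states still converges. Let $\alpha(v)=\gamma v$ and $b\equiv b_0$. For $H<0$, put $\ell^{r-1}=(r-1)!\,\gamma|H|$ and $Y_i=\xi_i/\ell^{r-i}$ for $1\le i<r$. Near $Y^*=(1/(r-1)!,0,\dots,0)$ the CBF constraint is active, and
\[
\dot\ell=-\frac{\gamma\ell}{r-1},\qquad \ell\,\dot Y_i=Y_{i+1}+O(\ell),\qquad Y_r\triangleq T(Y)^{1-r}-1 .
\]
In the time variable $\int dt/\ell$, the linearization of the $Y$ equations at $Y=Y^*$, $\ell=0$ has characteristic polynomial proportional to $\sum_{i<r}\zeta^i/i!$. By the Routh test, it is Hurwitz for $r\le5$. So solutions that start with $Y$ near $Y^*$ and $\ell$ small keep $Y$ bounded, and they converge to the origin. A similar restriction on the relative degree is known for predictive controllers based on Taylor expansion \cite{chen}.
\end{remark}

\subsection{Special Case of Relative Degree Two and Three}

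The threshold in Theorem~\ref{thm:unstable} is sharp.

\begin{theorem}\label{thm:stable}
Let $r\in\{2,3\}$ and $b_0>0$, and let $\alpha\in\mathcal K$ be locally Lipschitz. There is $\eta>0$ such that, if $|b-b_0|\le\eta$, the origin is locally asymptotically stable relative to $S_H$. For $r=2$, every solution converges to it.
\end{theorem}

\begin{proof}
Take $\eta\le b_0/2$. Note first that convergence of $h$ implies $\xi\to0$. Indeed, $w$ is bounded, so the Landau--Kolmogorov inequality gives $N\to0$, and hence $T\to0$. If $\lim h<0$, then $W\to\infty$ and eventually $w=b\ge b_0/2$, which is impossible.

Let $r=2$. While $\xi_1<0$ we have $w=b\ge b_0/2$. So $\xi_1$ becomes and stays nonnegative after $h$ has fallen by at most $\xi_1(0)^2/b_0$. From then on, $h$ is nondecreasing, and $H\le0$ gives $\xi_1^2\le2|h|$. This proves stability and convergence.

Let $r=3$. Write $(y,z)=(\xi_1,\xi_2)$ and $m=\alpha(-H)$, and set
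\[
F(y,z,m)=\min\{b_0,\ 2m/T(y,z)^2-1\},
\]
with $F=b_0$ where $T=0$. Increasing $z$ adds an increasing function to $\psi$, so $T$ is nondecreasing in $z$ and $F$ is nonincreasing in $z$. Also, $F(y,0,m)$ equals $b_0$ for $y\le0$ and $\min\{b_0,m/y-1\}$ for $y>0$. For fixed $m$, the equation $\ddot y=F$ is therefore a damped oscillator. As in the planar analysis of \cite{kiss}, we use its mechanical energy:
\[
E=\frac{z^2}{2}-\int_m^yF(\theta,0,m)\,d\theta,\qquad R=E+m .
\]
The function $E$ is continuous, and is positive unless $(y,z)=(m,0)$. It is multiplied by $\ell^2$ under $(y,z,m)\mapsto(\ell^2y,\ell z,\ell^2m)$. Thus $R$ is comparable to $|y|+z^2+m$, and it vanishes only when $\xi=0$. Moreover, $y\le0$ implies $E\ge\kappa_0m$, where $\kappa_0=E(0,0,1)>0$.

\emph{Step 1: constant $m\ge0$.} Let $F_*$ and $F^*$ be the lower and upper semicontinuous envelopes of $F$ in all three variables. Consider the inclusion
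\begin{equation}\label{eq:frozen}
\dot y=z,\qquad \dot z\in[F_*,F^*],\qquad \dot m=0 .
\end{equation}
At almost every time, either $z=0$, in which case $\dot E=0$, or $y\ne0$. In the latter case $F(\cdot,0,\cdot)$ is continuous at $(y,m)$, and monotonicity in $z$ gives $\dot E=z(\dot z-F(y,0,m))\le0$.

No solution of \eqref{eq:frozen} has constant $E>0$ on $[0,\infty)$. Such a solution would lie on a closed curve around $(m,0)$. At the two points of this curve with $z=0$, the function $F$ is continuous and nonzero, so the solution would circulate. It would thus pass through a point with $y=m$ and $z>0$. There the maximizer is unique and equals $z+\sqrt{z^2+2m}>\sqrt{2m}$, so $F$ is continuous and negative. Just before this passage, $F(y,0,m)>0$, and so $\dot E<0$.

Solutions of \eqref{eq:frozen} from a compact set form a compact family under locally uniform convergence \cite[\S7]{filippov}. Hence, for each $\kappa>0$, there is $t_0$ such that $R(0)=1$ implies $E(t_0)<\kappa$. Otherwise some limit solution would have $E\ge\kappa$ forever, and a limit of its time translates would have constant $E>0$.

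\emph{Step 2: varying $m$.} Near the origin, Lemma~\ref{lem:sol} and the Lipschitz property give $|\dot m|\le C(|y|+z^2)$. Fix a time $t$ with $R(t)>0$, and rescale $(y,z,m)$ and time by $\ell=\sqrt{R(t)}$. The bound becomes $|\dot m|\le C\ell(|y|+z^2)$. As $\|\xi(t)\|$ and $\eta$ tend to zero, the rescaled curves therefore converge, along subsequences, to solutions of \eqref{eq:frozen} with $R(0)=1$. Consequently, if $\|\xi(t)\|$ and $\eta$ are small enough and $t'=t+t_0\sqrt{R(t)}$, then
\begin{equation}\label{eq:stage}
|m-m(t)|\le\kappa R(t)\ \text{ and }\ E\le E(t)+\kappa R(t)\ \text{ on }[t,t'],\qquad E(t')\le\kappa R(t).
\end{equation}

\emph{Step 3: iteration.} Fix $\kappa<\min\{1,\kappa_0\}/8$. Divide time into consecutive stages $[t,t']$ as above, stopping if $R=0$. Call a stage \emph{calm} if $E(t)\le3\kappa R(t)$. During a calm stage, \eqref{eq:stage} gives $m\ge R(t)/2$ and $E\le4\kappa R(t)<\kappa_0m$, so $y>0$. It also gives $E(t')\le2\kappa R(t')$, so the next stage is calm. If the stage starting at $t'$ is not calm, then \eqref{eq:stage} gives $R(t')<R(t)/3$.

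The stages that are not calm therefore come first, and their total duration is at most $C\sqrt{R(0)}$. During them, $\|\xi\|\le C(\|\xi(0)\|+\sqrt{R(0)})$, because $w$ is bounded. During the calm stages, $y>0$ and $T>0$, so $|h|$ and $m$ are nonincreasing, while $E<\kappa_0m$. By induction, these bounds keep $\xi$ small enough for \eqref{eq:stage} when $\xi(0)$ is small. They give $\|\xi(t)\|\le\omega(\|\xi(0)\|)$ on all stages, where $\omega(v)\to0$ as $v\to0$.

If the stages cover $[0,\infty)$, then $h$ is eventually monotone, so $\xi\to0$. Otherwise $R$ vanishes at their end, and the solution reaches the origin. It cannot leave again, as one sees by applying the bound $\omega$ from initial times just after a departure.
\end{proof}

\subsection{Boundedness}

At large amplitude the late rebound takes over, and for $r=3$ the strength of the command matters. Recall that $b_0$ is measured in units of $a_{max}$.

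\begin{theorem}\label{thm:bounded}
Let $\alpha(v)=\gamma v$ with $\gamma>0$, and let $b\equiv b_0>0$. All solutions are bounded if and only if $r=2$, or $r=3$ and $b_0\ge1$. In every other case there is $d_0=d_0(r,b_0)$ such that each solution from $(-d,0,\dots,0)$ with $d\ge d_0/\gamma^r$ satisfies
\begin{equation}\label{eq:growth}
\limsup_{t\to\infty}|h(t)|/t^r>0 .
\end{equation}
\end{theorem}

\begin{proof}
Rescaling by $1/\gamma$ reduces the problem to $\gamma=1$. The case $r=2$ is covered by Theorem~\ref{thm:stable}.

\emph{Divergence.} Let $r\ge4$, or let $r=3$ and $b_0<1$. By Lemma~\ref{lem:rebound}, iterated late rebounds from any peak have $|\xi_2|\to\infty$. Apply Lemma~\ref{lem:transfer}(L) with $Q=P\cap\{\|\xi\|=1\}$ and $O=\{\|\xi\|>2\}$. A solution from a sufficiently large peak then visits peaks at times $0=t_1<t_2<\cdots$, whose sizes $\ell_j=\|\xi(t_j)\|$ satisfy $\ell_{j+1}\ge2\ell_j$ and $t_{j+1}-t_j\le t_0\ell_j$. Hence $t_j\le t_0\ell_j$. All components of a peak are nonpositive, so for $0<\delta\le1$,
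\[
h(t_j+\delta\ell_j)\le-\ell_j^r\Big(\frac{\delta^{r-1}}{(r-1)!}-\frac{b_0\delta^r}{r!}\Big).
\]
A small fixed $\delta$ gives \eqref{eq:growth}.

\emph{Structure of solutions for $r=3$.} A solution that meets the origin stays there by Theorem~\ref{thm:stable}, so consider one that does not. Write $\xi=(h,y,z)$. On $\{T>0\}\cup P$, define $c=\sqrt{z^2+2y}$ and $V=-H+\frac23c^3$. On this set,
\[
T=z+c,\qquad y=cT-T^2/2,\qquad H-h=cT^2/2-T^3/6 .
\]
Since $H\ge h$, we have $T\le3c$, so $V$ is comparable to $\|\xi\|^3$. While $T>0$, Lemma~\ref{lem:sol} and the identity $c\dot c=z(w+1)$ give
\begin{equation}\label{eq:Vdot}
\dot V=-\tfrac12(w+1)(z-c)^2\le0 .
\end{equation}

The formulas above also show that a nonzero limit of states with $T>0$ and $T\to0$ is a peak. Since $t+T$ is nondecreasing, a phase with $T>0$ can therefore end only at a peak. While $T=0$ we have $w=b_0$, so such a phase lasts at most $C$ times its initial value of $\|\xi\|$. From a peak with $z<0$, the solution follows the pushed path up to $s_E$, by the first part of the proof of Lemma~\ref{lem:limit}. Near a peak with $z=0$ we have $w=b_0$, so $y>0$ just before and just after it.

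It follows that peak times do not accumulate, and that $\|\xi\|$ grows by at most a constant factor from one peak to the next. The same bound holds before the first peak and after a last one. It remains to control large peaks.

\emph{The case $b_0>1$.} By Lemma~\ref{lem:rebound}(c), iterated late rebounds tend to zero. Apply Lemma~\ref{lem:transfer}(L) with the same $Q$ and with $O=\{\|\xi\|<1/2\}$. Every peak of sufficiently large size $\ell$ is followed within time $t_0\ell$ by a peak of size below $\ell/2$, and $\|\xi\|\le C\ell$ in between. Hence the solution is bounded.

\emph{The case $b_0=1$.} It suffices to show that $V$ does not increase from a large peak to the next. Let the peak be $(-d,0,-c_0)$, with value $V_0=d+\frac23c_0^3$. If $c_0=0$, this follows from \eqref{eq:Vdot}, so let $c_0>0$. Place the peak at time $-2c_0$. At time $0$, the pushed path has
\[
y=0,\qquad z=c=c_0,\qquad T=2c_0,\qquad H=-d,\qquad V=V_0 .
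\]
Once $T$ is positive on this path, $z$ is positive, $T$ increases, and $\dot H=T^2$. The solution follows the path until the first time $-p$ at which $T>0$ and $|H|\le T^2$. If $p\le0$, then \eqref{eq:Vdot} finishes the argument. If $p>0$, then along the pushed path
\[
T(-p)^2\ge|H(-p)|=d+\int_{-p}^0T^2\,dt\ge d+p\,T(-p)^2 .
\]
Thus $p\le1$ and $d\le4c_0^2$, so $c_0\to\infty$ as $V_0\to\infty$. For large $c_0$, the function $T$ is positive and continuous on $[-2,0]$ along the pushed path, and hence $|H(-p)|=T(-p)^2$.

On $[-p,10]$, both the solution and the pushed path satisfy $z=c_0+O(1)$ and $y=c_0t+O(1)$. Hence $T=2c_0+O(1)$ and $c-z=t+o(1)$, uniformly as $c_0\to\infty$. The solution obeys $\dot H=\min\{T^2,|H|\}$, which gives $w+1=2e^{-(t+p)}+o(1)$. Integrating \eqref{eq:Vdot} along the pushed path on $[-p,0]$ and along the solution on $[-p,10]$ yields
\[
V(10)-V_0=\frac{p^3}{3}-\int_{-p}^{10}t^2e^{-(t+p)}\,dt+o(1).
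\]
The integral over $[-p,\infty)$ equals $1+(1-p)^2$, and its tail beyond $10$ is less than $0.01$. So $V(10)<V_0$ for large $V_0$, and \eqref{eq:Vdot} carries this inequality to the next peak.
\end{proof}

No bounded input can produce growth of higher order than \eqref{eq:growth}. Also, raising the gain $\gamma$ only lowers the distance $d_0/\gamma^r$ beyond which divergence is guaranteed.

\subsection{Restoring Stability}

For $r\ge4$, Theorem~\ref{thm:unstable} rules out a remedy by tuning a locally Lipschitz $\alpha$. We instead add to the QP the constraint
\begin{equation}\label{eq:repair}
w\le\max\{-1,k_\nu(\xi)\},\qquad k_\nu(\xi)=-\sum_{i=0}^{r-1}\binom ri\nu^{r-i}\xi_i,
\end{equation}
which is affine in $u$. This is the exponential CBF condition $(\frac d{dt}+\nu)^rh\le0$ of \cite{nguyen}, clipped at the braking authority. Taking $\nu$ small to enlarge the region of attraction is the low-gain idea of \cite{lin}. The point to prove is that \eqref{eq:W}, which remains in force, no longer causes growing rebounds.

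\begin{theorem}\label{thm:repair}
For $r\ge2$ and $b_0>0$, there is $\delta=\delta(r,b_0)>0$ with the following property. Let $\nu>0$, let $\alpha(v)\ge\nu v$ for all $v\ge0$, and let $b\ge b_0$. Then the QP with both \eqref{eq:W} and \eqref{eq:repair} is feasible on all of $S_H$ and keeps $S_H$ invariant. The origin is asymptotically stable relative to $S_H$, and every solution with $\|\xi(0)\|\le\delta/\nu$ converges to it.
\end{theorem}

\begin{proof}
The value $w=-1$ satisfies both constraints. The closed loop is \eqref{eq:loop} with command $\min\{b,\max\{-1,k_\nu\}\}$, so Lemma~\ref{lem:sol} gives invariance. Rescaling by $1/\nu$ reduces the rest to $\nu=1$.

Let $\Omega$ be a ball around the origin on which $|k_1|\le\min\{1,b_0\}$ and $T\le1$. In $\Omega$ we have $w=\min\{k_1,W\}$ almost everywhere. Use the linear coordinates $\phi_j=(\frac d{dt}+1)^jh$ for $0\le j<r$. They satisfy
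\begin{equation}\label{eq:cascade}
\dot\phi_j=-\phi_j+\phi_{j+1},\qquad \phi_r\triangleq w-k_1\le0 .
\end{equation}
As long as the solution is in $\Omega$, Taylor's formula for $e^th(t)$ gives
\begin{equation}\label{eq:taylor}
e^\theta\phi_j(t+\theta)\le\sum_{i=0}^{r-1-j}\phi_{j+i}(t)\frac{\theta^i}{i!},\qquad\theta\ge0 .
\end{equation}
In particular, the solution cannot leave the cone $K=\{\phi_j\le0\text{ for all }j<r\}$ while in $\Omega$.

We claim that $k_1\le W$ on $K\cap\Omega\cap S_H$. This is clear if $T=0$. Otherwise, expressing the $\xi_i$ through the $\phi_j$ gives
\[
\psi(T;\xi)=\sum_{j<r}\pi_j\phi_j-\frac{T^r}{r!},\qquad \pi_j=\frac{T^j}{j!}\sum_{i<r-j}\frac{(-T)^i}{i!}.
\]
Here $\pi_j\ge0$, because $T\le1$. Evaluating \eqref{eq:dpsi} at $\tau=T$ and $w=k_1$, we get
\[
(k_1+1)\frac{T^{r-1}}{(r-1)!}=\sum_{j<r}\pi_j(\phi_{j+1}-\phi_j)\le-\sum_{j<r}\pi_j\phi_j\le-H\le\alpha(-H),
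\]
which proves the claim. So in $K\cap\Omega$, the closed loop is the stable linear system $\phi_r=0$.

Now let $\max_j|\phi_j(0)|\le\varepsilon^r$, with $\varepsilon>0$ small. By \eqref{eq:taylor}, all $\phi_j$ stay at most $\varepsilon^r$. Let $t_1\le\infty$ be the first time at which $\phi_{r-1}=-\varepsilon$. Before $t_1$, \eqref{eq:cascade} gives $\max_j|\phi_j|\le\varepsilon$.

If $t_1<\infty$, the right side of \eqref{eq:taylor} at $t=t_1$ is at most $3\varepsilon^r-\varepsilon\theta^{r-1}/(r-1)!$ for $\theta\le1$. So the solution enters $K$ within a further time $C\varepsilon$, during which it moves by at most $C\varepsilon$. It then follows the linear system to the origin. Throughout, $\max_j|\phi_j|\le C\varepsilon$, so it never leaves $\Omega$ if $\varepsilon$ is small.

If $t_1=\infty$, the solution stays in $\Omega$ as well. If $\phi_{r-1}$ is ever negative, then \eqref{eq:taylor} with large $\theta$ shows that the solution enters $K$. Otherwise $0\le\phi_{r-1}\le\varepsilon^re^{-t}$. In either case \eqref{eq:cascade} gives convergence. All constants depend only on $r$ and $b_0$.
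\end{proof}

Thus, for $\alpha(v)=\gamma v$, any bounded subset of $S_H$ lies in the region of attraction once $\nu\le\gamma$ is small enough. The cost is that the command may be overridden earlier, which slows the approach to the boundary.

\section{Case Study for Integrator Chains}

We evaluate the formulas above for $h^{(r)}=u$ with $|u|\le1$. Full braking minimizes $h$ at all future times, so $S_H$ is the maximal controlled invariant subset of the safe set. Besides the QP, we consider the least-restrictive switching filter \cite{hsu}, which applies the command until braking becomes necessary and then brakes until contact. Under a constant command, its motion from rest is exactly the sequence of late rebounds.

\subsection{Case 1: Bounded Jerk}

Let $r=3$ and $b_0=0.35$. Then \eqref{eq:lambda} gives $\tau=1/3$ and $\lambda=2$. Under the switching filter, each excursion between contacts lasts twice as long as the previous one and goes eight times as far from the boundary. By Theorem~\ref{thm:bounded}, the QP with any linear $\alpha$ also diverges from distant rest states, although its rest state is locally asymptotically stable. With the full command $b_0=1$, we get $\lambda=1$. The switching filter is then periodic after its first contact, and the same QP has only bounded solutions.

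\subsection{Case 2: Bounded Snap}

Let $r=4$, the order used for quadrotors in \cite{doeser}. By \eqref{eq:Lti} and \eqref{eq:key}, each rebound multiplies $|\xi_2|$ by at least
\[
\tfrac12\Lambda t^2=1+\frac{3s}{1+s+s^2}.
\]
For $b_0=1$ we have $s\ge1-2^{-1/3}$, so this factor exceeds $1.49$ for every switching time.

Now let the command be a saturated stabilizing linear feedback toward a target $h_{\rm ref}>0$ behind the boundary:
\[
b(\xi)=\operatorname{sat}\big(K_0(h_{\rm ref}-\xi_0)-K_1\xi_1-K_2\xi_2-K_3\xi_3\big).
\]
Stabilizing gains have $K_0>0$, so $b(0)>0$. By Corollary~\ref{cor:plant}, the safe rest state closest to the target is unstable under the QP, for all such gains and every locally Lipschitz $\alpha$. For $\alpha(v)=\gamma v$, adding \eqref{eq:repair} with any $0<\nu\le\gamma$ makes it locally asymptotically stable. This follows from Theorem~\ref{thm:repair}, applied on a neighborhood where $b\ge b(0)/2$.

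\section{Conclusions}

The constant-braking CBF is safe at every relative degree. However, with a locally Lipschitz class-$\mathcal K$ function and a steady outward command, its boundary rest state is stable only up to relative degree three. For linear class-$\mathcal K$ functions and constant outward commands, we also found the exact conditions for boundedness, and showed that one clipped constraint restores semiglobal convergence on the same invariant set.

Three questions remain open. For $r=3$ and $b_0\ge1$, we proved boundedness and local convergence, but not global convergence. We have not decided whether a non-Lipschitz class-$\mathcal K$ function can stabilize the rest state for $r\ge4$. Finally, the analysis covers a single constraint, and it would be useful to extend it to several constraints and to the general evading maneuvers of \cite[Sec.~III-A]{bp}.

\end{document}
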